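\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assh}{Hypothesis}
\newdefinition{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{frontmatter}
\title{On Global Stability and the Stationary Regime of Mean Field Models: Tightness Cannot Be Dropped}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a mean field limit has a globally attracting equilibrium, the invariant probabilities of the finite systems converge to it, provided that they are tight. We show that this proviso is needed even for Fleming--Viot particle systems on a countable set, with bounded rates that do not depend on the number $N$ of particles. For every $0<a<1$ we construct a generator $Q$ with a drift condition $QV\leq -aV+C$, and killing rates in $[0,1]$, with the following properties. The mean field limit converges exponentially fast to one equilibrium from every initial condition, and every $N$-particle system is exponentially ergodic. Yet in stationary regime, with probability tending to one, all particles are at a distance exponential in $N$. For $a\geq 1$ tightness always holds, so the threshold is exact. We also obtain escape to infinity for a birth and death chain, with positive recurrence in place of exponential ergodicity and without the drift condition.
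\end{abstract}
\end{frontmatter}

\section{Introduction}

The stationary regime of a large system of interacting objects is commonly approximated by an equilibrium of its mean field limit. \citet[Corollary 1]{blb} justify this on any Polish space under two assumptions: the equilibrium attracts every trajectory of the limit, and the invariant probabilities of the finite systems are tight. The same pair appears in \citet[Assumptions A9 and A10]{bmp}. Tightness is the only one of the two that calls for an estimate on the finite systems, uniform in their size, and it is proved model by model, for example by comparison with independent objects \citep{ys}. It is easily violated by processes whose dynamics are redesigned for each $N$. The question is whether it can fail for one fixed model with bounded rates, when the limit is globally stable and all the finite systems are ergodic.

We show that it can, for a standard pairwise interaction. In the Fleming--Viot system \citep{bhm,dmm}, $N$ particles move according to a generator $Q$ and are killed at a rate $\kappa\in[0,1]$ that depends on their state. A killed particle restarts at the position of another one. The mean field limit is the law of one particle conditioned on survival, and its equilibria are the quasi-stationary distributions. The system is used to compute such a distribution $\nu$ and its killing rate $\lambda$; the estimate of $\lambda$ is the stationary killing rate per particle, $\lambda^N$.

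Convergence of the stationary regime is known on finite sets \citep{afg}, under uniform mixing conditions \citep{rousset,fm}, and for some processes with infinitely many quasi-stationary distributions, where the minimal one is selected \citep{vil,afgj,tough}. The closest result to ours is that of \citet{cv}. On non-compact spaces, they obtain tightness and this selection principle from a drift condition $QV\leq -aV+C$ with $a>\sup\kappa$.

Our main result (Theorem~\ref{thm-main}) is an explicit example for every $0<a<1$. The drift condition holds, every trajectory of the limit converges to $\nu$ at one exponential rate, and each finite system is exponentially ergodic. Nevertheless the invariant probabilities have no limit point. The error is also nearly as large as possible: $\lambda$ is as small as we please, while $\liminf\lambda^N\geq a$. Thus the selection principle can fail when there is only one distribution to select. Conversely, tightness holds at the critical value $a=1$ (Theorem~\ref{thm-crit}). The example is not reversible, but Theorem~\ref{thm-bd} shows that reversibility of $Q$ is no remedy: escape also occurs for a birth and death chain. For that chain we claim neither a drift condition nor exponential ergodicity. In both examples, killing takes place at infinitely many states.

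The negative results that we know of are of a different kind. In the queueing networks of \citet{brsv} and in the Gaussian diffusion Monte Carlo examples of \citet{cdm}, the finite systems are themselves unstable. In \citet{sy}, rescaled stationary distributions escape to infinity because the fluid equilibrium is unstable. Here both the limit and the finite systems are stable. We borrow three classical ideas: a finite population can lose a rare class on which its future depends \citep{haigh}; a supercritical logistic chain survives for an exponentially long time \citep{ad}; and under rare mutations a population moves between homogeneous states \citep{fi}.

\section{Assumptions and Notation}

\subsection{The Particle Systems}

Let $S$ be a countable set, $Q$ an irreducible conservative generator on $S$ with bounded total jump rates, and $\kappa:S\to[0,1]$. For $N\geq2$, the process $X=(X_1,\dots,X_N)$ on $S^N$ has two kinds of transitions. Each particle \emph{moves} according to $Q$. Also, for $i\neq j$, particle $i$ \emph{jumps onto} particle $j$ at rate $\kappa(X_i)/(N-1)$. The process is irreducible and has a bounded generator $\calL$.

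For a function $g$ on $S$ and $x\in S^N$, put
\[
\hat g(x)=\sum_i g(x_i),\qquad \bar\kappa(x)=\frac{\hat\kappa(x)}{N-1},\qquad Ag=Qg-\kappa g .
\]
Then
\begin{equation}\label{eq-gen}
\calL\hat g(x)=\widehat{Qg}(x)+\frac1{N-1}\sum_{i\neq j}\kappa(x_i)\big(g(x_j)-g(x_i)\big).
\end{equation}
The last sum vanishes when all particles have the same killing rate. In general,
\begin{equation}\label{eq-gen2}
\calL\hat g\leq \widehat{Ag}+\bar\kappa\,\hat g\qquad\text{for } g\geq0 .
\end{equation}

Let $E=\calP(S)$, with the $\ell^1$ norm $\|\cdot\|$, which induces the weak topology. The occupancy measure $Y^N=\frac1N\sum_i\delta_{X_i}$ is a Markov process on a discrete subset of $E$. If $X$ is positive recurrent, we write $\pi^N$ for its invariant probability, $\Pi^N\in\calP(E)$ for that of $Y^N$, and $\lambda^N=\pi^N(\hat\kappa)/N$.

\begin{defi}
The stationary regime \emph{escapes} if $X$ is positive recurrent for every $N\geq 2$ and, for every finite $K\subset S$,
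\[
\lim_{N\to\infty}\pi^N(\text{some particle is in }K)=0 .
\]
\end{defi}

In that case $(\Pi^N)$ has no limit point, since the mean of a limit point would give mass $0$ to every state.

We use the following criteria \citep{mt}. Let $U\geq0$ be a function on $S^N$ with finite sublevel sets and $\calL U$ finite, and let $b>0$.
\begin{itemize}
\item[(F1)] If $\calL U\leq -b$ outside a finite set, $X$ is positive recurrent.
\item[(F2)] If $\calL U\leq -bU$ outside a finite set, $X$ is exponentially ergodic.
\item[(F3)] If $X$ is positive recurrent and $\calL U\leq b-D$ with $D\geq 0$, then $\pi^N(D)\leq b$.
\end{itemize}

\subsection{The Deterministic Limit}

Let $P_t=e^{tA}$ and $\varphi_t(\mu)=\mu P_t/\|\mu P_t\|$. This is the continuous semi-flow on $E$ of the equation $\dot\mu=\mu A+\mu(\kappa)\mu$. By (\ref{eq-gen}), for $|g|\leq 1$ the drift of $Y^N(g)$ is $Y^N(Ag)+Y^N(\kappa)Y^N(g)+O(1/N)$, and its martingale part has variance $O(t/N)$. For a deterministic initial condition, Gronwall's lemma gives
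\begin{equation}\label{eq-mf}
\sup_{|g|\leq1}\E\big|Y^N_t(g)-\varphi_t(\mu)(g)\big|\leq C_t\big(\|Y^N_0-\mu\|+N^{-1/2}\big).
\end{equation}
So the convergence hypothesis of \citet{blb} holds. Their Corollary 1 then states: \emph{if $\varphi_t(\mu)\to\nu$ for all $\mu\in E$ and $(\Pi^N)$ is tight, then $\Pi^N\to\delta_\nu$.}

\subsection{Stability and Drift Hypotheses}

We ask whether tightness can be replaced by the following two properties, neither of which involves $N$.

\begin{assh}\label{h-stab}
There are $\nu\in E$, a bounded function $\eta>0$ on $S$ and constants $M,\omega>0$ such that
\[
\|\varphi_t(\mu)-\nu\|\leq \frac{M}{\mu(\eta)}\,e^{-\omega t}\,\|\mu-\nu\|\qquad\text{for all }\mu\in E,\ t\geq0 .
\]
We then put $\lambda=\nu(\kappa)$.
\end{assh}

\begin{assh}[drift with rate $a$]\label{h-drift}
There are a function $V\geq1$ on $S$ with finite sublevel sets and a constant $C>0$ such that $QV\leq -aV+C$.
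\end{assh}

Under Hypothesis~\ref{h-stab}, $\nu$ is the only equilibrium. It is locally exponentially stable, and it attracts every compact set at rate $\omega$. One cannot ask for a prefactor independent of $\mu$ in a counterexample: the attraction would then be uniform on $E$, and (\ref{eq-mf}), applied in stationary regime, would give $\Pi^N\to\delta_\nu$ directly.

The next lemma serves for both examples.

\begin{lem}\label{lem-gap}
Let $0<\delta<a$. Assume that
\begin{enumerate}
\item there is a bounded $v\geq1$ with $Av\leq -av$ outside a finite set $K$;
\item $\int_0^\infty e^{\delta t}P_t(o,o)\,dt=\infty$ for some $o\in S$.
\end{enumerate}
Then Hypothesis~\ref{h-stab} holds and $\lambda\leq\delta$. If in addition the stationary regime escapes, then $\liminf_N\lambda^N\geq a$.
\end{lem}

\begin{proof}
Choose $m\geq 0$ such that $(A-m\ind_K)v\leq-av$ on $S$. The positive semigroup generated by $A-m\ind_K$, acting on measures, has norm at most $\|v\|_\infty e^{-at}$. By Duhamel's formula it differs from $P_t$ by a compact operator. Let $-\lambda$ be the growth bound of $P_t$, which is also the spectral bound of the bounded operator $A$. By item 2, $\lambda\leq\delta<a$. Hence $e^{\lambda t}P_t$ is quasi-compact, that is, its distance to the compact operators tends to $0$.

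A positive, irreducible, quasi-compact semigroup on $\ell^1$ with spectral bound $0$ converges in norm, exponentially fast, to a strictly positive projection of rank one \citep[Section VI.3]{en}. Write this projection as $\mu\mapsto\mu(\eta)\nu$, with $\nu\in E$ and $\nu(\eta)=1$. Then $\nu A=-\lambda\nu$, so that $\lambda=\nu(\kappa)$. Applying the convergence to $\mu-\nu$ gives
\[
\|e^{\lambda t}\mu P_t-\mu(\eta)\nu\|\leq \tfrac M2e^{-\omega t}\|\mu-\nu\| .
\]
Hypothesis~\ref{h-stab} follows from the inequality $\big\|\frac{y}{\|y\|}-\frac{z}{\|z\|}\big\|\leq 2\frac{\|y-z\|}{\|z\|}$.

For the last claim, concavity and (\ref{eq-gen2}) give
\[
\calL\log\hat v\leq\frac{\calL\hat v}{\hat v}\leq -a+\bar\kappa+m\ind_{\{\text{some particle is in }K\}} .
\]
Since $\log\hat v$ is bounded, the left side has mean $0$ under $\pi^N$. Finally $\pi^N(\bar\kappa)=\frac N{N-1}\lambda^N$.
\end{proof}

\section{Escape of Invariant Probabilities}

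\subsection{Main Theorem}

Fix $0<\delta<a<1$ and put
\begin{equation}\label{eq-pr}
p=\frac{1-a}4,\qquad r=1-2p=a+2p .
\end{equation}
For an integer $\ell\geq 1$, let $S$ consist of an \emph{up lane} $\{u_k:k\geq-\ell\}$ and a \emph{down lane} $\{d_k:k\geq0\}$. We call $k$ the \emph{height} of $u_k$ and of $d_k$. The killing rate is $0$ on the up lane and $1$ on the down lane. The moves are
\[
\begin{array}{lll}
u_k\to u_{k+1} & \text{at rate }2, & -\ell\leq k<0,\\
u_k\to u_{k+1} & \text{at rate }p, & k\geq0,\\
u_k\to d_k & \text{at rate }r, & k\geq0,\\
d_k\to d_{k-1} & \text{at rate }2, & k\geq1,\\
d_0\to u_{-\ell} & \text{at rate }\ell^{-2}. &
\end{array}
\]
We call the last move a \emph{restart}.

\begin{thm}\label{thm-main}
There is $c>0$, depending only on $a$, such that the following hold for every sufficiently large $\ell$.
\begin{enumerate}
\item Hypothesis~\ref{h-stab} holds with $\lambda\leq\delta$, and Hypothesis~\ref{h-drift} holds with rate $a$.
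\item $X$ is exponentially ergodic for every $N\geq2$.
\item For all large $N$,
\[
\pi^N\big(\text{some particle has height at most }e^{cN}\big)\leq e^{-cN}.
\]
In particular the stationary regime escapes, and $\liminf_N\lambda^N\geq a$.
\end{enumerate}
\end{thm}

The idea is as follows. A restart is rare, but it is followed by a long stretch without killing, and this sustains the equilibrium. A finite population can miss all its restarts, at an exponential cost with a small exponent. It then climbs the up lane, because particles that turn back are soon killed and rejoin the others. The climb ends only when the up lane empties, which takes an exponential time with a larger exponent.

\begin{proof}
\emph{Step 1: the two hypotheses.} Put $V(d_k)=2^k$ and $V(u_k)=(r/p)2^k$ for $k\geq0$, and $V(u_k)=1$ for $k<0$. Then $QV=-V$ at $d_k$ for $k\geq1$, and $QV=(2p-r)V=-aV$ at $u_k$ for $k\geq0$. This gives Hypothesis~\ref{h-drift}.

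Let $v=1$ on the down lane and $v=r/p$ on the up lane. At positive heights, $Av\leq-(r-p)v\leq -av$. Take $o=u_{-\ell}$, and keep in $P_t(o,o)$ only the paths that run around the cycle $u_{-\ell},\dots,u_0,d_0$. Their contribution to $\int_0^\infty e^{\delta t}P_t(o,o)dt$ is a geometric series with ratio
\[
\Big(\frac2{2-\delta}\Big)^{\ell}\,\frac r{r+p-\delta}\;\frac{\ell^{-2}}{\ell^{-2}+1-\delta}.
\]
This exceeds $1$ for large $\ell$, so Lemma~\ref{lem-gap} applies and item 1 is proved.

\medskip
\emph{Step 2: ergodicity.} In this step $N$ is fixed and constants may depend on it. Let $n$ be the number of particles in the up lane, and $x^*$ the configuration with all particles at $u_{-\ell}$. Let $\chi(x)$ be the expected time spent in $\{n>0\}$, starting from $x$, before $x^*$ is reached.

We claim that $\chi$ is bounded. From any configuration, at most $N(\ell+1)$ moves, each of rate at least $r$, lead to $\{n=0\}$. Total rates are bounded, so the mean time to reach $\{n=0\}$ is bounded. Whenever $n$ passes from $0$ to $1$, one particle is at $u_{-\ell}$ and the others have killing rate $1$. With probability bounded below, they all jump onto it in the next $N-1$ transitions. The number of such passages before $x^*$ is reached is therefore dominated by a geometric variable, and the claim follows. Conditioning on the first transition gives $\calL\chi=-\ind_{\{n>0\}}$ away from $x^*$.

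Let $Z=\hat V$. The last term of (\ref{eq-gen}) is at most $Z$, and it vanishes if $n=0$. Thus
\[
\calL Z\leq CN-aZ+\ind_{\{n>0\}}Z .
\]
Put $U=Z^\beta e^{\beta\chi}$, with $0<\beta<1$. In a transition from $Z$ to $Z'$, the ratio $Z'/Z$ is bounded, and $(Z'/Z)^\beta\leq1+\beta(Z'/Z-1)$. Hence, uniformly away from $x^*$,
\[
\frac{\calL U}{U}\leq\beta\Big(\frac{\calL Z}Z+\calL\chi\Big)+O(\beta^2)\leq\beta\Big(\frac{CN}Z-a\Big)+O(\beta^2).
\]
For small $\beta$, (F2) gives item 2.

\medskip
\emph{Step 3: constants and a test function.} Define $s,\gamma,F,\theta,c$, which depend only on $a$, by
\[
s=\frac2{2+p},\qquad 6\gamma=p(1-s),\qquad F=\frac1{3\gamma},\qquad \theta=\frac r{r+\gamma},\qquad e^{-6c}=\theta^{\gamma}.
\]
Put $C_\ell=(1+\log F+\ell\log2)/\gamma$, and fix $\ell$ so large that Step 1 applies and
\begin{equation}\label{eq-ell}
2C_\ell\,\ell^{-2}\leq c/2 .
\end{equation}
From now on $N$ is large. Let $h=e^{cN}$, $t_1=e^{2cN}$, $t_2=e^{5cN}$, and let $B$ be the set of configurations in which some particle has height at most $h$.

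We write $A^0,\calL^0,\P^0,\E^0$ for the model in which restarts are removed. Let
\[
f(d_k)=s^k,\quad f(u_k)=Fs^k\quad(k\geq0),\qquad f(u_k)=F2^{-k}\quad(k<0).
\]
The ratio $A^0f/f$ equals $-1$ at $d_0$ and at negative heights. It equals $p-1=-r-p$ at $d_k$ for $k\geq1$, and $-r-6\gamma+3\gamma r$ at $u_k$ for $k\geq0$. So $A^0f\leq-(r+3\gamma)f$ everywhere, and by (\ref{eq-gen2})
\begin{equation}\label{eq-super}
\calL^0\hat f\leq-\gamma\hat f\qquad\text{on }\{\bar\kappa\leq r+2\gamma\}.
\end{equation}
Accordingly, define
\[
\tau=\inf\{t:\bar\kappa(X(t))\leq r+\gamma\},\qquad \sigma=\inf\{t:\bar\kappa(X(t))>r+2\gamma\}.
\]

\medskip
\emph{Step 4: the up lane fills and remains occupied.} We have $\bar\kappa=(N-n)/(N-1)$, so $\bar\kappa\leq r+\gamma$ means $n\geq n_1$, where $n_1=N-(r+\gamma)(N-1)$. With or without restarts, $n$ increases by one at rate at least $n\bar\kappa$ and decreases by one at rate at most $rn$. Since $(r+\gamma)(1-\theta)=r(1/\theta-1)=\gamma$, we get
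\begin{equation}\label{eq-theta}
\calL\theta^n\leq0\ \text{ if }n<n_1,\qquad \calL\theta^n\leq N\theta^{n_1}\ \text{ if }n\geq n_1,
\end{equation}
and likewise for $\calL^0$.

We first show that
\begin{equation}\label{eq-fill}
\P_x(\tau\leq t_1/2)\geq\frac{1-\theta}{4N}\qquad\text{for all }x\in B .
\end{equation}
Suppose that $n(x)\geq1$. By (\ref{eq-theta}), the probability that $n$ hits $0$ before $\tau$ is at most $\theta$. Also $\calL n\geq\gamma$ on $\{1\leq n<n_1\}$, so the mean exit time from this set is at most $N/\gamma$. Therefore $\P_x(\tau\leq N^2)\geq(1-\theta)/2$, whether or not $x\in B$.

Suppose now that $x\in B$ and $n(x)=0$. Let $\phi(t,y)$ be the probability that the chain with generator $Q$, started at $y$, visits the up lane by time $t$, and let $t_0=h+2\ell^2$. From $d_k$ the mean time to do so is $k/2+\ell^2$, hence $\phi(t_0,x_i)\geq1/2$ for some $i$. By (\ref{eq-gen}), $\sum_i\phi(t_0-t,X_i(t))$ is a martingale when stopped at the first time that $n\geq1$ or $t=t_0$. Its final value is at most $N$, and is $0$ if $n$ is still $0$. So $n$ becomes positive by time $t_0$ with probability at least $1/(2N)$. Since $t_0+N^2\leq t_1/2$, this proves (\ref{eq-fill}).

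Next, suppose that $n(x)\geq n_1$. By (\ref{eq-theta}), $\E^0_x\theta^{n(\sigma\wedge t_2)}\leq(1+Nt_2)\theta^{n_1}$. At time $\sigma$ we have $n<n_1-\gamma(N-1)$. Thus
\begin{equation}\label{eq-stay}
\P^0_x(\sigma\leq t_2)\leq(1+Nt_2)\,e^{-6c(N-1)}\longrightarrow0 .
\end{equation}

\medskip
\emph{Step 5: the population leaves.} Still assume $n(x)\geq n_1$; all estimates are uniform in such $x$. By (\ref{eq-super}), $e^{\gamma t}\hat f(X(t))$, stopped at $\sigma$, is a $\P^0_x$-supermartingale. Its initial value is at most $NF2^\ell$. As $\hat f\geq s^h$ on $B$, the maximal inequality gives
\begin{equation}\label{eq-leave}
\P^0_x\big(X(t)\in B\text{ for some }t\in[t_1/2,\sigma)\big)\leq NF2^\ell s^{-h}e^{-\gamma t_1/2}\longrightarrow0 .
\end{equation}
Let $R(t)$ be the number of particles at $d_0$. Since $R\leq\min(N,\hat f)$,
\begin{equation}\label{eq-cost}
\E^0_x\int_0^\sigma R(t)\,dt\leq N\int_0^\infty\min\big(1,F2^\ell e^{-\gamma t}\big)\,dt=C_\ell N .
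\end{equation}
Let $\Gamma$ be the event that $X$ avoids $B$ during $[t_1/2,t_2]$ and that $\int_0^{t_2}R(t)dt\leq2C_\ell N$. By (\ref{eq-stay}), (\ref{eq-leave}), (\ref{eq-cost}) and Markov's inequality, $\P^0_x(\Gamma)\geq1/3$.

In the original model, restarts occur at total rate $\ell^{-2}R(t)$. Keeping only the paths without a restart, and using (\ref{eq-ell}), we obtain
\begin{equation}\label{eq-gamma}
\P_x(\Gamma)\geq\E^0_x\Big[\ind_\Gamma\exp\Big(-\ell^{-2}\int_0^{t_2}R(t)\,dt\Big)\Big]\geq\frac13e^{-cN/2}.
\end{equation}

\medskip
\emph{Step 6: the stationary regime.} By (\ref{eq-fill}), (\ref{eq-gamma}) and the strong Markov property at $\tau$,
\[
\P_x\big(X\text{ avoids }B\text{ during }[t_1,t_2]\big)\geq e^{-cN}\qquad\text{for all }x\in B .
\]
Start $X$ from $\pi^N$. For integers $0\leq k\leq t_2/t_1$, the events
\[
\big\{X(kt_1)\in B,\text{ and }X\text{ avoids }B\text{ during }[(k+1)t_1,\,kt_1+t_2]\big\}
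\]
are disjoint, and each has probability at least $e^{-cN}\pi^N(B)$. Hence $\pi^N(B)\leq e^{cN}t_1/t_2=e^{-2cN}$. The bound on $\lambda^N$ follows from Lemma~\ref{lem-gap}.
\end{proof}

\subsection{The Critical Drift Case}

We return to general $Q$ and $\kappa$, as in Section 2.1. For $a>1$, Eq.~(\ref{eq-gen}) gives $\calL\hat V\leq CN-(a-1)\hat V$, which bounds the stationary mean of $V(X_1)$; this is the argument of \citet{cv}. For $a=1$ that bound is void, but we can still control the smaller of the values of $V$ at two particles.

\begin{thm}\label{thm-crit}
Assume Hypothesis~\ref{h-drift} with rate $a\geq1$. Then $X$ is positive recurrent for every $N\geq2$, and $(\Pi^N)$ is tight.
\end{thm}

\begin{proof}
We may take $a=1$. Write $V_i=V(x_i)$, $\kappa_i=\kappa(x_i)$ and $Z=\hat V$. By (\ref{eq-gen}),
\[
\calL Z\leq CN-D,\qquad D=\frac1{N-1}\sum_{i\neq j}\big((1-\kappa_i)V_j+\kappa_iV_i\big).
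\]
Let $\psi(y)=y-\log(1+y)\geq0$. Then $\calL\log Z$ equals $\calL Z/Z$ minus the sum, over all transitions, of the rate times $\psi(Z'/Z-1)$. Choose $j$ with $V_j\geq Z/N$, and any $i\neq j$. If $\kappa_i(V_j-V_i)\leq V_j/2$, then $D\geq Z/(2N^2)$. Otherwise, $i$ jumps onto $j$ at rate at least $1/(2N)$, and this transition has $Z'/Z-1\geq1/(2N)$. In both cases
\[
\calL\log Z\leq CN/Z-b_N
\]
for a constant $b_N>0$. Positive recurrence follows from (F1).

By (F3), $\pi^N(D)\leq CN$. Each term of the sum defining $D$ is at least $\min(V_i,V_j)$. So if $k$ is the number of particles with $V>L$, then $D\geq Lk(k-1)/(N-1)$, and
\[
\pi^N(V_1>L)^2=\pi^N(k/N)^2\leq\pi^N(k^2/N^2)\leq\frac CL+\frac1N .
\]
The sets $\{V\leq L\}$ are finite, and any finite family of probabilities on $S$ is tight. Hence the one-particle marginals of the $\pi^N$ are tight. This is equivalent to tightness of $(\Pi^N)$ \citep[Proposition 2.2]{szn}.
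\end{proof}

Combining the two theorems with the result recalled in Section 2.2 gives the exact threshold.

\begin{coro}
Let $a>0$. The following are equivalent:
\begin{enumerate}
\item $\Pi^N\to\delta_\nu$ for every model of Section 2.1 that satisfies Hypothesis~\ref{h-stab}, satisfies Hypothesis~\ref{h-drift} with rate $a$, and is positive recurrent for every $N\geq 2$;
\item $a\geq1$.
\end{enumerate}
\end{coro}

\subsection{The Birth and Death Case}

Theorem~\ref{thm-main} uses separate lanes for going up and coming down. On a single line we use another mechanism: a pattern of three states that pushes a large population to the right much more strongly than a small one.

Fix $0<\delta<a<1$, and let $p,r$ be as in (\ref{eq-pr}). Consider three consecutive states $w,g,z$, with killing rates $r,0,1$. For the moment, the only moves are $g\to z$, at rate $r$, and $g\to w$, at rate $\rho\in[0,1]$. The particle system ends with all particles at $w$ or all at $z$. Let
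\begin{itemize}
\item $F_N(\rho)$ be the probability of ending at $z$, starting with one particle at $g$ and $N-1$ at $w$;
\item $G_N(\rho)$ be the probability of ending at $w$, starting with one particle at $g$ and $N-1$ at $z$.
\end{itemize}
We allow $N=1$, which means one particle that moves and is never killed. For $\rho>0$, put
\[
c_N(\rho)=\rho\,r^{1-N}F_N(\rho)/G_N(\rho).
\]

\begin{lem}\label{lem-cell}
For every $N\geq 1$, the limit $c_N=\lim_{\rho\to0}c_N(\rho)$ exists in $(0,\infty)$. Moreover $c_N\to\infty$.
\end{lem}

\begin{proof}
We have $c_1(\rho)=r$; let $N\geq2$. Absorption is certain also for $\rho=0$, so $F_N$ and $G_N$ are rational functions with no pole at $0$.

Take $\rho=0$. Let $i,j,k$ be the numbers of particles at $g,w,z$, and $m=i+j$. As long as $i,j\geq1$, the ratio $i/m$ has zero drift. Indeed, the jumps of particles at $z$ contribute
\[
\frac{ki}{N-1}\cdot\frac j{m(m+1)}-\frac{kj}{N-1}\cdot\frac i{m(m+1)}=0,
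\]
and, since $k+m=N$, the other transitions contribute
\[
-ri\cdot\frac j{m(m-1)}+\frac{rjk}{N-1}\cdot\frac i{m(m-1)}+\frac{rji}{N-1}\cdot\frac1m=0 .
\]
From $(i,j)=(1,N-1)$, the probability that $j$ vanishes before $i$ is therefore $1/N$. On this event the system ends at $z$. Hence $F_N(0)\geq1/N$.

Still with $\rho=0$, start from $(i,k)=(1,N-1)$. Then $i$ is a birth and death chain with rates $b_i=i(N-i)/(N-1)$ and $b'_i=ri$. Its mean time in state $i$ is $b_1\cdots b_{i-1}/(b'_1\cdots b'_i)$, so
\[
I_N:=\E\int_0^\infty i(t)\,dt=\sum_{i=1}^Nr^{-i}\prod_{l=1}^{i-1}\frac{N-l}{N-1}\leq\sum_{i=1}^Nr^{-i}\exp\Big(-\frac{(i-1)(i-2)}{2(N-1)}\Big).
\]
For $\rho>0$, ending at $w$ from this configuration requires a move $g\to w$, so $G_N(\rho)\leq\rho I_N$. Considering the paths that begin with this move shows that $G_N'(0)>0$. Thus $c_N$ exists and $c_N\geq r^{1-N}/(NI_N)$. Splitting the last sum at $i=N/2$ gives $r^NI_N\leq N\max(r^{N/2},e^{-N/9})$ for large $N$. Hence $c_N\to\infty$.
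\end{proof}

\begin{thm}\label{thm-bd}
For all $0<\delta<a<1$, there are an irreducible, positive recurrent birth and death generator $Q$ on $\Nats$, with rates at most $1$, and a killing rate $\kappa:\Nats\to[0,1]$, such that Hypothesis~\ref{h-stab} holds and the stationary regime escapes. Moreover $\lambda\leq\delta$ and $\liminf_N\lambda^N\geq a$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem-cell}, there are $j_0$ and integers $1\leq k(j)<j$, defined for $j\geq j_0$, such that $k(j)\to\infty$ and $\max_{N\leq k(j)}c_N<c_j$. We construct irreducible chains on increasing finite intervals $S_j$, and write $\pi^N_j$ for the invariant probability of $N$ particles on $S_j$. We start with $S_{j_0-1}=\{0,1\}$, both rates equal to $\delta$, $\kappa(0)=0$ and $\kappa(1)=1$.

\medskip
\emph{Step 1: adding a block.} Let $y$ be the last state of $S_{j-1}$. We obtain $S_j$ by appending, in this order, the states
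\[
z_0,\quad w_1,g_1,z_1,\quad\dots,\quad w_L,g_L,z_L ,
\]
where $w_l,g_l,z_l$ have killing rates $r,0,1$. The moves $g_l\to z_l$ and $g_l\to w_l$ have rates $r$ and $\rho$. The other new moves are \emph{slow}:
\[
\begin{array}{ll}
y\to z_0 & \text{at rate }\eps\beta,\\
z_{l-1}\to w_l & \text{at rate }\eps\alpha,\\
z_0\to y,\quad w_l\to z_{l-1},\quad w_l\to g_l,\quad z_l\to g_l & \text{at rate }\eps .
\end{array}
\]

Fix $N$, and write the generator of the particle system on $S_j$ as $\calL_0+\eps\calL_1$. The closed classes of $\calL_0$ are $S_{j-1}^N$, and the configurations $[z_l]$ and $[w_l]$ in which all particles are at the indicated state. There are no others. Indeed, particles at a state $g_l$ can move to $z_l$, after which every particle in the block can jump onto any other particle.

For a class $H$, let $\pi_H$ be its invariant probability under $\calL_0$ and $\phi_H(x)$ the probability of absorption in $H$. As $\eps\to0$, every limit point of $\pi^N_j$ is invariant for $\calL_0$, so it has the form $\sum_Hm(H)\pi_H$. Since $\calL_0\phi_{H'}=0$, stationarity gives $\pi_j^N(\calL_1\phi_{H'})=0$, and in the limit
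\[
\sum_Hm(H)\,\pi_H(\calL_1\phi_{H'})=0\qquad\text{for every class }H'.
\]
The matrix $\pi_H(\calL_1\phi_{H'})$ generates an irreducible birth and death chain on the sequence of classes $S_{j-1}^N,[z_0],[w_1],[z_1],\dots,[z_L]$. So $m$ is unique, and $\pi^N_j$ converges. Detailed balance gives
\begin{equation}\label{eq-weights}
\frac{m([z_0])}{m(S_{j-1}^N)}=\beta e_N,\qquad
\frac{m([w_l])}{m([z_{l-1}])}=\alpha r^{1-N},\qquad
\frac{m([z_l])}{m([w_l])}=\frac{F_N(\rho)}{G_N(\rho)} .
\end{equation}
Here $e_N$ does not depend on $\beta$ or $L$. It is positive and finite, because particles in $S_{j-1}$ can reach a state with positive killing rate, and $\kappa(z_0)>0$. The factor $r^{1-N}$ is the ratio of two gambler's ruin probabilities: when only $z_{l-1}$ and $w_l$ are occupied, the number of particles at $w_l$ goes up and down with odds $1:r$. By (\ref{eq-weights}), the weights of successive triples are in ratio $\alpha c_N(\rho)/\rho$.

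\medskip
\emph{Step 2: choice of the parameters.} Take $\zeta$ with $\max_{N\leq k(j)}c_N<\zeta<c_j$. Choose $\rho$ so small that the same inequalities hold for the $c_N(\rho)$, and put $\alpha=\rho/\zeta$. The ratio above is then less than $1$ for $N\leq k(j)$, and greater than $1$ for $N=j$.

For $N\leq k(j)$, the total weight of the new classes is $O(\beta)$, uniformly in $L$. Choose $\beta$ so that it is at most $2^{-j}$. Next choose $L$ so that $m(S_{j-1}^N)\leq2^{-j}$ for $N=j$. Finally choose $\eps$ so that all slow rates are at most $p^2$ and, for every $N\leq j$, $\pi^N_j$ is within $2^{-j}$ of its limit in $\ell^1$ norm. This completes the induction and defines $Q$ and $\kappa$ on $\Nats$.

\medskip
\emph{Step 3: the stationary regime.} Fix $N\geq1$. As soon as $k(j)\geq N$, we have $\|\pi^N_j-\pi^N_{j-1}\|\leq3\cdot2^{-j}$. So $\pi_j^N$ converges in $\ell^1$ to a probability $\pi^N$. If $U$ has finite support, then $\calL U$ is bounded and $\pi^N_j(\calL U)=0$ for large $j$. Hence $\pi^N$ is invariant, and $X$ is positive recurrent. The case $N=1$ shows that $Q$ is positive recurrent.

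For $N\geq j_0$, let $B_N$ be the set of configurations with a particle in $S_{N-1}$. By Step 2, $\pi^N_N(B_N)\leq2\cdot2^{-N}$. For $j>N$ the new classes do not meet $B_N$, so $\pi^N_j(B_N)\leq\pi^N_{j-1}(B_N)+2^{-j}$. Therefore $\pi^N(B_N)\leq3\cdot2^{-N}$, and the stationary regime escapes.

\medskip
\emph{Step 4: stability.} Let $v=r/p$ at the states $g_l$ of all blocks, and $v=1$ elsewhere. At $g_l$ we have $Av=-(r+\rho)(v-1)\leq-(r-p)v$. At $w_l$ and $z_l$ we have $Av\leq p^2(r/p)-r\leq-(r-p)v$. So $Av\leq-av$ outside $\{0,1\}$. Since $P_t(0,0)\geq e^{-\delta t}$, Lemma~\ref{lem-gap} gives the remaining claims.
\end{proof}

\end{document}
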